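# Exact solution of the convex Nonlinear Generalized Transportation Problem by a near-linear number of equalization systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Nonlinear Generalized Transportation Problem (NGTP) with $m$ supply points, $n$ destinations and rational multipliers. The route and destination costs are arbitrary convex functions on bounded intervals, made of finitely many linear or smooth strictly convex pieces. Demand constraints and kinks are allowed. The optimum solves one of exponentially many systems of equations that equalize marginal costs, and we count the exact solution of one such system as one operation. When each cost has a bounded number of pieces, our deterministic method finds an exact optimum after $O((m+n)\log(m+n))$ systems. Its remaining work consists of arithmetic operations, evaluations and equations in one unknown. Their number is polynomial in $m$, $n$ and the encoding length of the multipliers, independently of the costs, supplies and demands. For $m=n$ the number of systems has optimal order. Every deterministic method that uses these operations, with a number of evaluations and scalar equations bounded in terms of $n$, needs $\Omega(n\log n)$ systems, even if all multipliers equal 1.

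**Key words:** Nonlinear Generalized Transportation Problem, Equalization Method, separable convex programming, exact algorithm, oracle complexity.

## 1. Introduction

In the Generalized Transportation Problem a good is shipped from $m$ supply points to $n$ destinations, and a unit sent along route $(i,j)$ arrives as $r_{ij}$ units. Applications are collected by Ahuja et al. in [1]. For linear costs, a polynomial combinatorial algorithm is due to Wayne [21] and a strongly polynomial algorithm to Dadush et al. [6].

The variant with convex costs on routes and destinations (NGTP) was studied by Anholcer in [2]. His Equalization Method moves flow between two routes of one supply point until their marginal costs agree or one route is empty. Each step solves an equation in one unknown, and the optimum is approached in the limit. Demand constraints and non-differentiable costs are among the questions left open there. Other approximate methods for separable convex costs were given by Hochbaum and Shanthikumar [10], Karzanov and McCormick [12] and, for generalized networks, Tseng and Bertsekas [19].

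Our subject is the exact solution of NGTP. For linear route costs, Qi [15] gave a finite method based on the forest-like support of an optimal plan. With nonlinear route costs the optimum may use all $mn$ routes. Once the active constraints are known, it is found from a system of equations that equalizes all marginal costs at once. We call this an *equalization system*. Some ability to solve equations must be granted, since Hochbaum [9] showed that arithmetic alone does not give a data-independent algorithm even for cubic costs. The question is how many of the exponentially many systems have to be solved.

The closest earlier result is due to Végh [20]. For ordinary networks, without multipliers, he finds an exact optimum using an oracle for such systems and a second oracle that measures the error of a trial solution. His bound on the number of systems is linear in the number of arcs, which is of order $mn$ here. For quadratic costs his method is strongly polynomial; a fixed number of sources had been treated by Cosares and Hochbaum [3]. Cui et al. [4] recently extended the quadratic case to arbitrary integer constraint matrices. Their bound on the number of rounds is again linear in the number of variables.

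We prove two results, in the model of computation described in Section 2.

- For convex costs with $K$ pieces in total and rational multipliers, $O((m+n)\log 2K)$ systems suffice. The remaining work is polynomial in $K$ and the encoding length of the constraint matrix, and no error oracle is assumed (Theorem 4.6).
- For $m=n$, every deterministic method needs $\Omega(n\log n)$ systems if its number of evaluations and scalar equations is bounded in terms of $n$ (Theorem 6.4).

To our knowledge, no polynomial bound was known for generalized networks with general convex route costs. For ordinary networks with such costs, we know of no earlier bound that is near-linear in the number of nodes, and of no earlier lower bound on the number of systems.

Several ingredients come from earlier work. Alternating trial solutions with error measurements is Végh's idea [20]. Lemma 4.1 is a proximity argument in the manner of [10, 18]. Searching a hyperplane arrangement by medians goes back to Megiddo [13]. The count in Lemma 4.2 is related to a lemma of Goemans reported by Radzik [16]. Entropy maximization was used to withstand deletions by Jambulapati et al. [11], and the lower bound uses a resisting oracle in the sense of Nemirovski and Yudin [14].

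Section 2 states the model, Section 3 describes the algorithm and Section 4 analyzes it. Section 5 constructs hard instances, from which Section 6 derives the lower bound. Section 7 lists the limitations.

## 2. Formulating the problem

We consider the problem

$$
\begin{aligned}
&\min\ \sum_{i,j}c_{ij}(x_{ij})+\sum_j f_j(x_j)\\
&\text{s.t. }\ \sum_i r_{ij}x_{ij}=x_j,\qquad \sum_j x_{ij}+s_i=a_i,\\
&\qquad 0\le x_{ij}\le \bar x_{ij},\qquad \underline b_j\le x_j\le\bar b_j,\qquad 0\le s_i\le\bar s_i .
\end{aligned}
$$

Redundant bounds give the model of [2], and $\underline b_j=\bar b_j$ prescribes a demand.

Change the signs of the supply rows, clear denominators, substitute the fixed variables and delete dependent rows. The problem becomes

$$
\min\Big\{\sum_{e=1}^N g_e(x_e)\ :\ Ax=b,\ x_e\in X_e\Big\}. \tag{P}
$$

Here $A$ is an integer $d\times N$ matrix of rank $d\le m+n$ with no zero column, and each $X_e$ is a compact interval of positive length. Sections 3 and 4 use no other property of $A$.

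Each $g_e$ is convex, and $X_e$ is divided into finitely many intervals, called *pieces*. On each piece, $g_e$ is given by a *formula*. This is a function on an interval containing the piece that is either affine, or strictly convex and continuously differentiable. Let $K$ be the total number of pieces.

A *breakpoint* is a pair $(e,t)$, where $t$ is the derivative of a formula of $g_e$ at an end of its piece. There are at most $2K$ breakpoints. The pieces, their types and the breakpoints are part of the input.

For a price vector $p\in\mathbb R^d$, define the *tensions* $\tau(p)=A^Tp$ and the norm $\|p\|=\max_e|\tau_e(p)|$. With supply prices $u_i$ and destination prices $p_j$ in the unscaled model, route $(i,j)$ has tension $r_{ij}p_j-u_i$, and $x_j$ has tension $-p_j$. Put

$$
\Gamma_e=\{(t,x): x\text{ minimizes } g_e(x)-tx \text{ on } X_e\}.
$$

This is a connected nondecreasing curve, which we draw with $t$ horizontal. Its section over $t$ is an interval $[\varphi_e^-(t),\varphi_e^+(t)]$. The function $\varphi_e^-$ is left-continuous and $\varphi_e^+$ is right-continuous.

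**Theorem 2.1.** *A feasible $x$ is optimal if and only if there is a $p$ with $(\tau_e(p),x_e)\in\Gamma_e$ for all $e$.*

*Proof.* Each $g_e$ has finite one-sided derivatives, so it extends to a finite convex function on $\mathbb R$. The constraints are linear. Hence these KKT conditions are necessary and sufficient. □

We then call $(x,p)$ an *optimal pair*. More generally, $p$ is *$\Delta$-optimal* if there are $x$ and $t$ with

$$
Ax=b,\qquad (t_e,x_e)\in\Gamma_e,\qquad |t_e-\tau_e(p)|\le\Delta\quad\text{for all } e .
$$

Equivalently, $Ax=b$ has a solution in the box

$$
\varphi_e^-(\tau_e(p)-\Delta)\le x_e\le\varphi_e^+(\tau_e(p)+\Delta). \tag{1}
$$

The least such $\Delta\ge0$ is denoted by $\Delta(p)$.

An algorithm may use the following operations.

**(O1)** Arithmetic operations and comparisons of real numbers, and evaluations of $\varphi_e^\pm$ or of the one-sided derivatives of $g_e$.

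**(O2)** *Scalar equations.* Given $s$ and vectors $t,c,\nu$ with $c_e\nu_e\ge0$, find the least $\lambda\ge0$, if there is one, such that

$$
\max\Big\{\sum_e c_ex_e:(t_e+\nu_e\lambda,\,x_e)\in\Gamma_e\Big\}\ge s .
$$

We also allow this operation with the two coordinates of the curves interchanged. That version gives the step length in [2].

**(O3)** *Equalization systems.* Find any solution $(x,p)$ of $Ax=b$ together with one equation for each $e$, or report that none exists. Each equation has one of the forms

$$
\text{(a) } x_e=\text{const},\qquad \text{(b) } \hat g_e'(x_e)=\tau_e(p),\qquad \text{(c) } \tau_e(p)=\text{const},
$$

where $\hat g_e$ is a formula of $g_e$. No inequalities are imposed. For quadratic formulas the system is linear.

We call (O1) and (O2) *elementary*. "Polynomial" will mean polynomial in $K$ and the encoding length of $A$.

Let $\kappa\ge1$ be an integer bound on the absolute values of the subdeterminants of $A$, taken from Hadamard's inequality. Put $\gamma=d\kappa$. We use four standard facts.

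**(F1)** Let $\mathcal H$ be the set of nonzero integer vectors of minimal support in the row space of $A$ whose entries have absolute value at most $\kappa$. Every vector of the row space is a sum of at most $d$ positive multiples of members of $\mathcal H$, with no cancellation in any coordinate [17]. Such a *conformal* sum can be computed by linear algebra.

**(F2)** If column $e$ lies in the span of an independent set $B$ of columns, then $|\tau_e(p)|\le\gamma\max_{f\in B}|\tau_f(p)|$ for all $p$. This follows from Cramer's rule.

**(F3)** A linear program with an integer matrix, and its dual, can be solved in a number of arithmetic operations polynomial in the encoding length of the matrix alone ([18]; see [7] for real right-hand sides and costs).

**(F4)** Call a set of breakpoints independent if their columns, counted with multiplicity, are linearly independent. For a set $J$ of breakpoints, let $\mathcal P(J)$ be the convex hull of the incidence vectors of its independent subsets, and put

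$$
H(J)=\max_{y\in\mathcal P(J)}\ \sum_{z\in J}y_z(1-\ln y_z).
$$

The summand is strictly concave and increasing on $[0,1]$, with infinite slope at 0. The maximizer is therefore unique, positive and a convex combination of bases of $J$. It is the lexicographically optimal base and is computable in polynomial time [8, Sections 8–9]. So is its expression as a convex combination of bases [5].

## 3. The algorithm

The *distance* of a breakpoint $(e,t)$ from $p$ is $|\tau_e(p)-t|$. Put $\Lambda=8\gamma^4$. The algorithm maintains $p$, $\varepsilon>0$ and $J$ with the following property.

**(I)** The vector $p$ is $\varepsilon$-optimal, $J$ is the set of breakpoints at distance at most $\varepsilon$ from $p$, and all other breakpoints are at distance greater than $\Lambda\varepsilon$.

A variable is *pinned* if it has a breakpoint in $J$.

---

**Algorithm 1.** Simultaneous equalization for NGTP

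**Step 1:** *Finding the initial prices.* Check feasibility by linear programming, and stop if (P) is infeasible. Set $p=0$, let $J$ contain all breakpoints, and let $\varepsilon=1+\max\{|t|:(e,t)\in J\}$.

**Step 2:** *Choosing the pinned tensions.* If $J=\emptyset$, set $v=0$ and go to Step 3. Otherwise write the maximizer in (F4) as a convex combination $y=\sum_i\lambda_i\mathbf 1_{B_i}$ of bases of $J$. For each $i$, find $v^i$ with $\tau_e(v^i)=t$ for all $(e,t)\in B_i$. Find $v$ such that, for each variable $e$ occurring in $B_1$, the number $\tau_e(v)$ is a median of the numbers $\tau_e(v^i)$ with weights $\lambda_i$.

**Step 3:** *Equalizing.* For pinned $e$, prescribe the tension $\tau_e(v)$. For every other $e$, the part of $\Gamma_e$ over $[\tau_e(p)-\Lambda\varepsilon,\tau_e(p)+\Lambda\varepsilon]$ is described by one equation, of type (a) or of type (b) with a strictly convex formula. Impose that equation and solve the system. Among the price vectors that have the resulting tensions on the variables of types (b) and (c), let $q$ minimize $\|q-p\|$.

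**Step 4:** *Checking the optimality.* Compute $\Delta=\Delta(q)$. If $\Delta=0$, output a solution of $Ax=b$ in the box (1) for $q$ and STOP.

**Step 5:** *Refining the prices.* Find a $\Delta\Lambda^{-2K-1}$-optimal $p'$ with $\|p'-q\|\le2\gamma\Delta$. Choose $\varepsilon'\in\{\Delta\Lambda^{-i}:1\le i\le2K+1\}$ so that no breakpoint has its distance from $p'$ in $(\varepsilon',\Lambda\varepsilon']$. Let $J'$ be the set of breakpoints at distance at most $\varepsilon'$ from $p'$. Replace $(p,\varepsilon,J)$ by $(p',\varepsilon',J')$ and return to Step 2.

---

The set $J$ holds the breakpoints that are too close to the optimum to be decided at the current accuracy. Improving the accuracy by a bounded factor need not decide any of them. Steps 3 and 4 pass directly to a scale at which some can be decided. The medians in Step 2 ensure that these have total $y$-weight at least $1/2$, wherever the optimum lies.

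The choice of $\varepsilon'$ is possible because the $2K+1$ candidate intervals are disjoint. Thus (I) holds at the start of every round.

## 4. Convergence of the method

Assume that (P) is feasible. The first lemma also applies when some curves are replaced by vertical lines, provided that an optimal pair exists.

**Lemma 4.1.** *If $p$ is $\Delta$-optimal, then some optimal pair $(x^*,p^*)$ satisfies $\|p^*-p\|\le\gamma\Delta$.*

*Proof.* Let $x,t$ certify $\Delta$-optimality. Fix an optimal $x^*$. Among the prices paired with it, choose $p^*$ minimizing $\|\tau(p^*)-\tau(p)\|_1$, and decompose $\tau(p^*)-\tau(p)$ conformally.

Suppose that all nonzero entries of some summand $h$ exceed $\Delta$ in absolute value. On its support, $\tau_e(p^*)-t_e$ is nonzero and has the sign of $h_e$. Monotonicity gives $h_e(x_e^*-x_e)\ge0$. These terms sum to zero because $A(x^*-x)=0$, so $x_e^*=x_e$ on the support of $h$.

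There $\Gamma_e$ is horizontal between $t_e$ and $\tau_e(p^*)$. Subtracting a small multiple of $h$ from $\tau(p^*)$ therefore gives a closer optimal price vector, a contradiction.

So each of the at most $d$ summands has a nonzero entry of absolute value at most $\Delta$. By (F1), all its entries are at most $\kappa\Delta$ in absolute value. □

The next two lemmas implement Steps 4 and 5.

**Lemma 4.2.** *For any $q$, the number $\Delta(q)$ can be computed with polynomially many elementary operations.*

*Proof.* Write $\tau=\tau(q)$ and $\Delta^*=\Delta(q)$, and fix $x^0$ with $Ax^0=b$. Define $2N$ nondecreasing right-continuous functions

$$
\beta_{e+}(\lambda)=\varphi_e^+(\tau_e+\lambda)-x_e^0,\qquad
\beta_{e-}(\lambda)=x_e^0-\varphi_e^-(\tau_e-\lambda).
$$

For $h$ in the row space, let $c_{e\pm}(h)=\max\{\pm h_e,0\}$ and $\sigma_h(\lambda)=c(h)\cdot\beta(\lambda)$. By Farkas' lemma and (F1), $\lambda\ge\Delta^*$ holds exactly when $\sigma_h(\lambda)\ge0$ for all $h\in\mathcal H$. One linear program tests this.

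*The procedure.* If $\Delta^*>0$, we keep a number $\lambda<\Delta^*$, initially 0, and repeat the following iteration.

Maximize $-\sigma_h(\lambda)$ over the row space subject to $\|h\|_\infty\le1$, and decompose the maximizer conformally. One of the resulting vectors $h\in\mathcal H$ attains at least $1/d$ of the maximum. Thus

$$
w:=-\sigma_h(\lambda)>0,\qquad \sigma_{h'}(\lambda)\ge-\gamma w\quad\text{for all }h'\in\mathcal H. \tag{2}
$$

Let $\lambda(s)$ be the least argument at which $\sigma_h\ge s$, or $\infty$ if there is none. It is found by (O2). If $\lambda(0)\ge\Delta^*$, then $\Delta^*=\lambda(0)$ and we stop.

Otherwise put $M=(2N\kappa)^{2N+4}$. By bisection, find the largest multiple $s$ of $w/M$ in $[0,N\kappa\gamma w]$ with $\lambda(s)<\Delta^*$. Replace $\lambda$ by $\lambda(s)$. An iteration takes polynomially many operations, so it remains to count the iterations.

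*Iterations with $s=N\kappa\gamma w$.* Some $\beta_f$ with $c_f(h)\ge1$ increases by more than $\gamma w$. By (2), every $h'\in\mathcal H$ with $c_f(h')\ge1$ has $\sigma_{h'}>0$ from then on. Hence $f$ does not occur again, and there are at most $2N$ such iterations.

*The other iterations.* Let $\beta^*$ be the left limit of $\beta$ at $\Delta^*$, and put $s^*=c(h)\cdot\beta^*$. Then $0\le s\le s^*\le s+w/M$. Let $R_f$ and $R_f'$ be the values of $\beta_f^*-\beta_f(\lambda)$ before and after the iteration. They are nonnegative and satisfy

$$
c(h)\cdot R=s^*+w,\qquad c(h)\cdot R'\le\min\{s^*,w/M\}.
$$

Charge the iteration to an index $f$ in the support of $c(h)$ with the largest $R_f$. Then

$$
R_f>0,\qquad R_f'\le s^*\le N\kappa R_f,\qquad R_f'\le N\kappa R_f/M .
$$

Let $s_1^*,s_2^*,\dots$ belong to the successive iterations charged to $f$. Since $R_f$ never increases, all but possibly the last are positive, and

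$$
s_{i+2}^*\le (N\kappa)^2s_i^*/M. \tag{3}
$$

Consider the vectors $c(h)$ that belong to the positive terms of odd index. None lies in the span of the later ones. Otherwise Cramer's rule would express it through at most $2N$ later vectors, with coefficients of absolute value at most $(2N\kappa)^{2N}$. Multiplying by $\beta^*$ would then contradict (3).

There are therefore at most $2N$ such vectors. Each index is charged at most $4N+1$ times, so there are $O(N^2)$ iterations in all. □

**Lemma 4.3.** *Let $q$ be $\Delta$-optimal, where $\Delta>0$, and let $L\ge1$ be an integer. A $(\Delta/L)$-optimal $p'$ with $\|p'-q\|\le2\gamma\Delta$ can be found with a number of operations (O1) polynomial in $N$, the encoding length of $A$ and $\log L$.*

*Proof.* Measure the tension of $e$ from $\tau_e(q)$ in units of $\Delta/L$. Let $Y_e$ be the staircase of height $\varphi_e^+(k)$ over each interval $(k,k+1)$, $k\in\mathbb Z$, joined by vertical segments. It is the curve of a piecewise linear cost on $X_e$.

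Every point of either $Y_e$ or $\Gamma_e$ is within horizontal distance 1 of the other curve. So optimal prices for the staircases are $(\Delta/L)$-optimal for (P), and $q$ is $2\Delta$-optimal for the staircases. By Lemma 4.1, some optimal price vector for the staircases has its tensions in the *windows* $I_e=[-2\gamma L,2\gamma L]$.

We shrink the windows while preserving this property and keeping their ends integral. Restrict $Y_e$ to $I_e$, with a downward ray at the left end and an upward ray at the right end. This restricts the dual problem to the windows, so its optimal prices remain optimal for the full staircases. Fix an optimal pair of the restricted problem, with points $(t_e^*,x_e^*)$.

*Coarse curves.* If $I_e$ has length 1, put $Z_e=Y_e$. Otherwise call $e$ *wide*. For wide $e$, move the origin to an integer nearest the middle of $I_e$, and fix $(0,\hat x_e)\in Y_e$. Divide the right half of the window at

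$$
o_0=0,\qquad o_{i+1}=o_i+1+\lfloor o_i/N\rfloor ,
$$

truncating the last cell. Over each cell, give $Z_e$ the height that $Y_e$ has over the last unit interval of that cell. Treat the left half symmetrically, and add the vertical segments and rays.

Each $Z_e$ has $O(N\log(2\gamma L))$ steps. By (F3) we can compute an optimal pair for these curves, with points $(t_e,x_e)$. Put

$$
T_e=(t_e-t_e^*)(x_e-x_e^*),\qquad E_e=t_e(x_e-\hat x_e)\ge0\quad(e\text{ wide}).
$$

We have $\sum_eT_e=0$, and $T_e\ge0$ whenever $(t_e,x_e)\in Y_e$. The latter condition holds if $e$ is not wide or if $t_e=0$.

Let $e$ be wide with $t_e>0$; the case $t_e<0$ is symmetric. By construction, $t_e^*<t_e$ implies $x_e^*\le x_e$, and $t_e^*>(1+1/N)t_e$ implies $x_e^*\ge x_e$. In the remaining range, $x_e^*\ge\hat x_e$. Therefore

$$
T_e\ge-E_e/N,\qquad\text{and}\qquad T_e\ge E_e\ \text{ if }\ t_e^*t_e<0. \tag{4}
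$$

*Halving a window.* Suppose that all $E_e$ vanish. For each wide $e$, either $t_e=0$, or $x_e=\hat x_e$ and $Y_e$ is horizontal at this height between 0 and $t_e$. All the computed points then lie on the curves $Y_e$, and we output the computed prices.

Otherwise take a wide $e$ with the largest $E_e$. By (4), $T_e\le(N-1)E_e/N<E_e$, and so $t_e^*t_e\ge0$. We replace $I_e$ by its closed half containing $t_e$ and repeat. There are $O(N\log(2\gamma L))$ halvings in total. □

We now examine one round. The *pinned problem* is obtained by replacing $\Gamma_e$ with the vertical line over $\tau_e(v)$ for each pinned $e$. Such a variable is unrestricted and has cost $\tau_e(v)x_e$. On the feasible set, the objective equals

$$
b\cdot v+\sum_{e\text{ unpinned}}\big(g_e(x_e)-\tau_e(v)x_e\big).
$$

The unpinned variables range over a polytope, so the pinned problem has an optimal pair.

**Lemma 4.4.** *The system in Step 3 is solvable, $q$ is an optimal price vector of the pinned problem, and $\|q-p\|\le\gamma^3\varepsilon$. Every optimal price vector $q'$ of that problem with $\|q'-p\|\le\Lambda\varepsilon$ has the same tensions as $q$ on the variables of types (b) and (c).*

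*Proof.* By (I) and (F2), $|\tau_e(v^i-p)|\le\gamma\varepsilon$ for all pinned $e$. The medians obey the same bound. Applying (F2) again gives $|\tau_e(v-p)|\le\gamma^2\varepsilon$ for all pinned $e$. Thus $p$ is $\gamma^2\varepsilon$-optimal for the pinned problem, and Lemma 4.1 gives an optimal pair with prices within $\gamma^3\varepsilon$ of $p$.

For prices within $\Lambda\varepsilon$ of $p$, the optimal pairs of the pinned problem are exactly the solutions of the system. So the system is solvable.

Any two solutions $(x^1,p^1)$ and $(x^2,p^2)$ satisfy $\sum_e(x_e^1-x_e^2)\,\tau_e(p^1-p^2)=0$, and all terms are nonnegative. By strict convexity, their tensions agree on the variables of type (b). They agree on those of type (c) by definition. All claims now follow from the choice of $q$. □

**Lemma 4.5.** *If the algorithm does not stop in a round, then $J'\subseteq J$ and $H(J')\le H(J)-\tfrac12$.*

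*Proof.* We have $J\ne\emptyset$, since otherwise $q$ is optimal for (P). Lemma 4.4 gives

$$
\Delta\le\varepsilon+\|q-p\|\le2\gamma^3\varepsilon,\qquad
\|p'-p\|\le5\gamma^4\varepsilon,\qquad
\varepsilon'\le\Delta/\Lambda\le\varepsilon .
$$

A breakpoint outside $J$ is therefore at distance more than $3\gamma^4\varepsilon$ from $p'$. Hence $J'\subseteq J$.

Let $\rho$ be the maximum of $|\tau_e(p'-v)|$ over the variables occurring in $B_1$. We claim that

$$
\rho\ge\Delta/(2\gamma^2). \tag{5}
$$

Suppose not, and let $x'$ certify that $p'$ is $\varepsilon'$-optimal for (P). By (F2), $p'$ is $\max\{\varepsilon',\gamma\rho\}$-optimal for the pinned problem. Lemma 4.1 gives an optimal price vector $q'$ of that problem with $\|q'-p'\|\le\Delta/2$. Then $\|q'-p\|\le6\gamma^4\varepsilon$, so Lemma 4.4 applies to $q'$.

For a variable of type (b) or (c), the curve $\Gamma_e$ thus attains the height $x_e'$ within distance $\varepsilon'+\Delta/2$ of $\tau_e(q)$. For a variable of type (a), it attains this height within $6\gamma^4\varepsilon$ of $\tau_e(p)$. So $x_e'$ is the prescribed constant and $(\tau_e(q),x_e')\in\Gamma_e$. It follows that $\Delta(q)\le\varepsilon'+\Delta/2<\Delta$, a contradiction. This proves (5).

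Take a variable $e$ attaining $\rho$. Since $\tau_e(v)$ is a weighted median, the indices $i$ with $|\tau_e(p'-v^i)|\ge\rho$ have total weight at least $1/2$. For each of them, (F2) gives a breakpoint in $B_i$ whose distance from $p'$ is at least $\rho/\gamma\ge\Delta/(2\gamma^3)>\varepsilon'$. Hence

$$
\sum_{z\in J\setminus J'}y_z=\sum_i\lambda_i|B_i\setminus J'|\ge\tfrac12. \tag{6}
$$

Let $y'$ attain $H(J')$, extended by zeros to $J$. Since $y'\in\mathcal P(J)$, the optimality of $y$ gives $\sum_z(y_z'-y_z)\ln y_z\ge0$. Subtracting this sum from $H(J)-H(J')$, we obtain

$$
H(J)-H(J')\ge\sum_{z\in J}\Big(y_z-y_z'+y_z'\ln\frac{y_z'}{y_z}\Big).
$$

Every term is nonnegative, and the term of $z\in J\setminus J'$ equals $y_z$. Now apply (6). □

**Theorem 4.6.** *Let (P) be feasible, with an integer matrix of rank $d$ and convex costs consisting of $K$ pieces as in Section 2. Algorithm 1 finds an exact optimum after solving at most*

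$$
2d\Big(1+\ln\frac{2K}{d}\Big)+1
$$

*equalization systems. Its number of elementary operations is polynomial in $K$ and the encoding length of $A$. In particular, NGTP with rational multipliers and a bounded number of pieces per cost needs $O((m+n)\log(m+n))$ systems.*

*Proof.* Initially $|J|\le2K$ and the entries of $y$ sum to $d$. Jensen's inequality gives $H(J)\le d(1+\ln(2K/d))$. Since $H\ge0$, Lemma 4.5 bounds the number of rounds, and each round solves one system.

The rest of a round is polynomial by (F3), (F4), Lemma 4.2 and Lemma 4.3 with $L=\Lambda^{2K+1}$. The output is optimal by Theorem 2.1. For the last assertion, $d\le m+n$ and $K=O(mn)$. □

The bound on the number of systems does not depend on the multipliers. For matrices with entries $0,\pm1$, all the bounds depend only on the dimensions and $K$. This covers ordinary and three-dimensional transportation problems and multicommodity congestion problems.

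## 5. Worst-case example

Fix $m\ge2$, $k\ge1$, $n\ge3m+3^k-1$ and $\zeta\in(0,1/5]$. All multipliers equal 1, and all supply must be shipped. There are $3m$ *main* and $3^k-1$ *auxiliary* destinations. Routes not described below have capacity zero.

**Main routes.** For $i\le m$ and $j\le3m$ put

$$
G_{ij}=j^{\,i},\qquad D_j=1+\sum_iG_{ij},\qquad E_i=\sum_jG_{ij},\qquad D=\operatorname{diag}(D_j).
$$

All entries of $G$ are at least 1, and any $m$ of its columns are independent. Route $(i,j)$ has cost $x^2/(2G_{ij})-x$ on $[0,2G_{ij}]$. At tension $t\in[-1,1]$ it carries $G_{ij}(1+t)$.

**Main destinations.** Let $\theta_j$ be a $\tfrac12$-Lipschitz function vanishing outside $[-\tfrac14,\tfrac14]$. The cost $f_j$ on $[D_j-2,D_j]$ has one strictly convex formula, defined on all of $\mathbb R$ by

$$
f_j'\big(D_j-1-\pi-\theta_j(\pi)\big)=-\pi\qquad(\pi\in\mathbb R).
$$

Only the functions $\theta_j$ are hidden from the algorithm. The pieces and breakpoints do not depend on them.

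**Auxiliary routes.** Let $V=\{(0,0),(1,1),(2,3)\}$. For $i<m$ consider the $3^k$ points

$$
\sum_{\ell=1}^k\zeta^{(i-1)k+\ell}\,v_\ell,\qquad v_1,\dots,v_k\in V. \tag{7}
$$

In lexicographic order they increase strictly in both coordinates, because $3\zeta/(1-\zeta)<1$. Let $S_i$ be their piecewise linear interpolant, extended by constants. Put $S_m=0$ and $Z_i=\max S_i$.

For $i<m$, the function $t\mapsto Z_i-S_i(-t)$ is a sum of $3^k-1$ ramps. Each ramp is first zero, then increases linearly, and then stays constant. It is therefore the flow-tension curve of a route with a quadratic cost and a finite capacity. Join $i$ to the auxiliary destinations by these routes.

Auxiliary destinations have zero cost and redundant bounds. The supplies are $a_i=E_i+Z_i$.

**Lemma 5.1.** *Suppose that $u\in[-\frac12,\frac12]^m$ and $p\in[-\frac12,\frac12]^{3m}$ satisfy*

$$
Dp+\theta(p)=G^Tu,\qquad z_i:=(Gp)_i-E_iu_i=S_i(u_i)\quad(i\le m), \tag{8}
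$$

*where $\theta$ acts coordinatewise. Then every optimal plan has $x_{ij}=G_{ij}(1+p_j-u_i)$ on the main routes.*

*Proof.* Give the auxiliary destinations price zero and read the flows from the curves. The first equation in (8) is the balance at the main destinations, and the second is the balance at the supply points. Theorem 2.1 gives optimality. Strict convexity gives uniqueness on the main routes. □

## 6. Lower bound

We answer the queries of a deterministic algorithm while gradually changing $\theta$. Throughout this section, $c$ and $C$ denote positive constants that depend only on $m$ and may differ between occurrences.

An answer to an evaluation, a scalar equation or a system involves at most one point of each hidden curve. We *record* the price at that point. For an unsolvable scalar equation we record the points at the end of its range, or at a value of $\lambda$ beyond all breakpoints. The hidden curves are continuous and strictly monotone between fixed breakpoints. So an answer remains correct as long as each $\theta_j$ is unchanged at its recorded prices.

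A *state of radius $\rho$* consists of $\theta$ and a solution $(u,p)$ of (8) such that each $\theta_j$ is constant on $U_j=[p_j-\rho,p_j+\rho]$. Destination $j$ is *free* if $U_j$ contains none of its recorded prices. A state is *clean* if all main destinations are free. We start from the clean state $\theta=0$, $u=0$, $p=0$, $\rho=\frac14$.

Fix a small $\omega\in(0,\frac14)$. A *move* adds to $(u,p)$ a vector $(\delta u,\delta p)$ of maximum norm at most $\omega\rho$, and replaces $\theta_j$ by $\theta_j+\xi_j\chi_j$. Here

$$
\xi=G^T\delta u-D\,\delta p,
$$

and $\chi_j$ is the trapezoid equal to 1 on the middle half of $U_j$ and to 0 outside $U_j$. We require $\xi_j=0$ unless $j$ is free.

A move preserves all earlier answers and the first equation in (8). Afterwards, $\theta_j$ is constant within $\rho/4$ of the new $p_j$, and its Lipschitz constant has grown by at most $C\omega$.

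We will choose $\omega$ so that $|u_i|\le\frac12$ throughout and the Lipschitz constants stay below a number $\eta\le\frac12$. The number $\eta$ depends only on $m$ and is fixed in Lemma 6.3.

**Lemma 6.1.** *Suppose that a state of radius $\rho$ has at least $m$ free destinations and at most one recorded price in each $U_j$. One move gives a clean state of radius $c\omega\rho$, with the pairs $(u_i,z_i)$, $i<m$, unchanged.*

*Proof.* Let $F$ be a set of $m$ free destinations. Increase $u_m$ by $s$. For $j\notin F$ put $\delta p_j=sG_{mj}/D_j$, so that $\xi_j=0$. Choose $\delta p_F$ so that $z$ does not change, which is possible because the columns of $G$ in $F$ are independent.

For $0\le s\le c\omega\rho$ this is a move, and it preserves (8) because $S_m=0$. Each $j\notin F$ comes within $\rho'$ of a recorded price in $U_j$ only for $s$ in an interval of length at most $C\rho'$. If $\rho'$ is a sufficiently small constant multiple of $\omega\rho$, some $s$ avoids all these intervals. □

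**Lemma 6.2.** *In a clean state of radius $\rho$, any evaluation or scalar equation can be answered so as to reach a clean state of radius $c\omega^2\rho$, with the pairs $(u_i,z_i)$, $i<m$, unchanged.*

*Proof.* The query specifies a line, or a single point, that will contain either the prices or the deliveries at the recorded points.

Consider the moves with $\delta u=0$ and $G\,\delta p=0$. They preserve (8), and they change the optimal delivery to $j$ by $(D_j-1)\delta p_j$. The kernel of $G$ projects onto every coordinate plane $(j,j')$, since the other $3m-2$ columns have rank $m$.

Fix two destinations involved in the query. Call a move bad for them if it brings their pair of optimal prices, or deliveries, within $2\rho'$ of the projected line in the maximum norm. The bad moves form a fraction at most $C\rho'/(\omega\rho)$ of the moves considered, by volume. For $\rho'=c\omega\rho$, some move is bad for no pair.

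Make that move and answer truthfully. Along a hidden curve, the delivery is 2-Lipschitz in the price. So at most one destination fails to be free at radius $\rho'$, and Lemma 6.1 applies. □

**Lemma 6.3.** *Consider a clean state of radius $\rho$. Let $i<m$ and $0<\sigma\le c\omega\rho$, and suppose that the three points $(u_i,z_i)+\sigma V$ lie on the graph of $S_i$. Any equalization system can be answered so as to reach a clean state of radius $c\omega\sigma$. The pair $(u_i,z_i)$ moves to one of the three points, and the other pairs with index below $m$ are unchanged.*

*Proof.* Let $W$ be the set of main destinations whose hidden formula occurs in the system. Replace $\theta_j$, $j\in W$, by constants $\bar\theta_j$.

The system then describes a linear electrical network. Prescribed flows are current sources, prescribed tensions are voltage sources, and quadratic formulas are resistors. Each $j\in W$ is joined to the ground by a unit resistor, and $\bar\theta_j$ is a current drawn at $j$.

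Solvability therefore does not depend on $\bar\theta$. If there is no solution, we report this and only reduce the radius. Otherwise the prices on $W$ are uniquely determined and equal $\pi^0-R\bar\theta$. By the maximum principle, $R$ is nonnegative with row sums at most 1. We extend $R$ and $\pi^0$ by zeros outside $W$. The true answer on $W$ is given by the unique fixed point

$$
\pi=\pi^0-R\,\theta(\pi).
$$

Let $\mathbf e_i$ be the $i$th unit vector. Fix a vector $w$ with $Gw=\mathbf e_i$ and no zero entry. It exists because no coordinate vanishes identically on the kernel of $G$.

The move $\delta u=\alpha\mathbf e_i$, $\delta p=\beta w$ adds $(\alpha,\beta-E_i\alpha)$ to $(u_i,z_i)$ and changes no other pair. The three target points thus correspond to three moves, each preserving (8). Their parameters $(\alpha,\beta)$ are $\sigma$ times three fixed, affinely independent points.

Let $\pi'$ be the answer after one of these moves, and put $\bar R=R\operatorname{diag}(\chi_j(\pi_j))$. Subtracting the two fixed point equations gives

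$$
\|\pi'-\pi\|_\infty\le2\|\xi\|_\infty\le C\sigma,\qquad
\|\pi'-\pi+\bar R\xi\|_\infty\le C\eta\sigma .
$$

For $j\in W$, the difference between $\pi_j'$ and the new optimal price $p_j+\beta w_j$ is therefore within $C\eta\sigma$ of

$$
\pi_j-p_j-\alpha\,(\bar RG^T\mathbf e_i)_j+\beta\,\big((\bar RDw)_j-w_j\big). \tag{9}
$$

Let $s$ be the sum of row $j$ of $\bar R$. The coefficient of $\alpha$ has absolute value at least $s$, and that of $\beta$ has absolute value at least $|w_j|-Cs$. One of these two bounds is at least $c$. By affine independence, (9) has absolute value at least $c\sigma$ for one of the three moves. Fix $\eta$ so that the error $C\eta\sigma$ is at most half of this bound.

Thus every main destination stays free at radius $c\sigma$ under at least one of the three moves. For $j\notin W$ this holds because nothing is recorded. One of the moves leaves at least $m$ of the $3m$ destinations free. Make it, answer truthfully and apply Lemma 6.1. □

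**Theorem 6.4.** *Let $m\ge2$ and $n\ge3m+2$, and let $Q$ be any positive integer. Consider a deterministic algorithm that accesses the formulas only through (O1)–(O3). Suppose that it solves exactly every NGTP of this size with unit multipliers and one piece per cost, using at most $Q$ evaluations and scalar equations. Then on some instance it solves more than*

$$
(m-1)\,\big\lfloor\log_3(n-3m+1)\big\rfloor
$$

*equalization systems.*

*Proof.* Put $k=\lfloor\log_3(n-3m+1)\rfloor$, and suppose that $(m-1)k$ systems always suffice. There are then at most $T=Q+(m-1)k$ queries, and each takes at most two moves. Choose $\omega$ so small that $2T+1$ moves keep the Lipschitz constants below $\eta$ and keep $|u_i|\le\frac12$. The intervals $U_j$ are nested, so the $p_j$ and the supports of the $\theta_j$ stay in $[-\frac14,\frac14]$.

Answer evaluations and scalar equations by Lemma 6.2. Answer the $\ell$th system by Lemma 6.3, with $\sigma=\zeta^\ell$ and $i=\lceil\ell/k\rceil$. At that moment $(u_i,z_i)$ is a partial sum of (7). Since $(0,0)\in V$, the three target points lie on the graph of $S_i$.

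Just before the $\ell$th system, the radius is at least $(c\omega^2)^{Q+1}\zeta^{\ell-1}$. So the condition $\sigma\le c\omega\rho$ holds if $\zeta$ is chosen sufficiently small in advance, depending only on $m$, $n$ and $Q$.

When the algorithm stops, the state is clean. Make one more move with $\delta u=0$, $G\,\delta p=0$ and $\delta p\ne0$. The instances before and after this move have the same input and agree with all the answers. By Lemma 5.1 they have no common optimal plan. The output is therefore wrong for one of them. □

For $n$ supply points and $n$ destinations, use the construction with $\lfloor n/6\rfloor$ supply points and give the others zero supply. This gives the bound $\Omega(n\log n)$, which matches Theorem 4.6.

## 7. Conclusion

For convex NGTP with rational multipliers and boundedly many pieces per cost, a near-linear number of equalization systems yields the exact optimum. Demand constraints and kinks require no separate treatment. For $m=n$ and unit multipliers, $\Theta(n\log n)$ systems are necessary and sufficient for deterministic methods whose other queries are bounded in terms of $n$. In particular, no such bounded number of pairwise equalization steps can replace these systems.

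The results have three limitations. First, they count exact operations on real numbers and do not estimate the numerical cost of solving a nonlinear system. Second, the number of elementary operations depends on the encoding length of the multipliers. Third, the lower bound is proved for deterministic methods, and it matches the upper bound when $m$ and $n$ have the same order. Removing the dependence on the multipliers and extending the lower bound to randomized methods are natural next steps.

## References

[1] Ahuja R.K., Magnanti T.L. and Orlin J.B. (1993). Network Flows: Theory, Algorithms, and Applications. Prentice Hall.

[2] Anholcer M. (2015). The Nonlinear Generalized Transportation Problem with convex costs. Croatian Operational Research Review, 6. doi:10.17535/crorr.2015.0018.

[3] Cosares S. and Hochbaum D.S. (1994). Strongly polynomial algorithms for the quadratic transportation problem with a fixed number of sources. Mathematics of Operations Research, 19(1), 94–111.

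[4] Cui B., Li H. and Miao X. (2026). Extending Tardos's theorem to separable convex quadratic programming. arXiv:2610.07465.

[5] Cunningham W.H. (1984). Testing membership in matroid polyhedra. Journal of Combinatorial Theory, Series B, 36(2), 161–188.

[6] Dadush D., Koh Z.K., Natura B., Olver N. and Végh L.A. (2024). A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column. Proceedings of STOC 2024, 1561–1572.

[7] Dadush D., Natura B. and Végh L.A. (2020). Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers. Proceedings of FOCS 2020.

[8] Fujishige S. (2005). Submodular Functions and Optimization. Second Edition, Elsevier.

[9] Hochbaum D.S. (1994). Lower and upper bounds for the allocation problem and other nonlinear optimization problems. Mathematics of Operations Research, 19(2), 390–409.

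[10] Hochbaum D.S. and Shanthikumar J.G. (1990). Convex separable optimization is not much harder than linear optimization. Journal of the ACM, 37(4), 843–862.

[11] Jambulapati A., Jin Y., Sidford A. and Tian K. (2022). Regularized box-simplex games and dynamic decremental bipartite matching. Proceedings of ICALP 2022.

[12] Karzanov A.V. and McCormick S.T. (1997). Polynomial methods for separable convex optimization in unimodular linear spaces with applications. SIAM Journal on Computing, 26(4), 1245–1275.

[13] Megiddo N. (1984). Linear programming in linear time when the dimension is fixed. Journal of the ACM, 31(1), 114–127.

[14] Nemirovski A.S. and Yudin D.B. (1983). Problem Complexity and Method Efficiency in Optimization. Wiley.

[15] Qi L. (1987). The A-forest iteration method for the stochastic generalized transportation problem. Mathematics of Operations Research, 12(1), 1–21.

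[16] Radzik T. (1998). Fractional combinatorial optimization. In: Du D.-Z. and Pardalos P.M. (eds.), Handbook of Combinatorial Optimization, Volume 1, Kluwer.

[17] Rockafellar R.T. (1984). Network Flows and Monotropic Optimization. Wiley.

[18] Tardos É. (1986). A strongly polynomial algorithm to solve combinatorial linear programs. Operations Research, 34(2), 250–256.

[19] Tseng P. and Bertsekas D.P. (2000). An ε-relaxation method for separable convex cost generalized network flow problems. Mathematical Programming, 88, 85–104.

[20] Végh L.A. (2016). A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. SIAM Journal on Computing, 45(5), 1729–1761.

[21] Wayne K.D. (2002). A polynomial combinatorial algorithm for generalized minimum cost flow. Mathematics of Operations Research, 27(3), 445–459.
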